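# A SHORT PROOF OF THE SHARP SAMPLE COMPLEXITY OF LYAPUNOV-BASED CONTROL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Koochakzadeh & Makin (2026) show that $N$ expert episodes certify a learned controller at risk $O((p+\log(K/\delta))/(\nu_{\rm enc}N))$ when the training slack vanishes. They also show that the dependence on $N$, $p$ and $\nu_{\rm enc}$ is optimal within their architecture. Their upper bound imports the scenario theorem of Campi and Garatti. We give a self-contained proof that keeps the exact binomial constant and covers degenerate programs and positive slack. After a small random shift of the constraints, the probability of satisfying a fresh constraint, multiplied by one auxiliary beta variable, has an exact beta law. Discarding that factor gives the bound. Neither Helly's theorem nor a reduction to fully supported programs is needed. For optimality, we use a family that moves along coordinate axes and compute its minimax risk exactly.

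## 1 INTRODUCTION

A controller built from demonstrations must be judged on its own trajectories, which the demonstrations need not contain. Koochakzadeh & Makin (2026), abbreviated KM, link the two through a scalar warning. A failure of Lyapunov decrease forces a large warning, and a coverage assumption compares deployed warnings with logged ones. A convex program then keeps the logged warnings small.

The difficult step is to show that the solution of this program generalizes, with the exact binomial tail used in the report. KM obtain this from the scenario theorem, so a complete proof of their guarantee includes a proof of that theorem. We replace this step by a direct argument of about one page (Appendix C).

We take the main result to be the certified rate together with its sharpness, that is, KM's Theorems 1, 3 and 4. We also prove their Theorem 2, so that every theorem stated in their main text is covered, and we keep their numbering. No lemma of KM and no result of scenario theory is assumed.

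## 2 RELATED WORK

**Certificates and replacement control.** The model, the warning, the coverage condition and the four theorems are due to KM, whose feedback rule builds on Ames et al. (2014). We also take two proof ideas from them: comparing the synthesized action with the expert's, and hiding drift choices that only rare terminal records reveal. Our comparisons rely on KM's main text, as we have not seen their appendices.

**Proofs of the scenario bound.** Campi & Garatti (2008) start from the Helly-type bound on support constraints (Calafiore & Campi, 2005). They solve a moment problem for fully supported programs, extend the result to nondegenerate programs through ball-valued solutions, and remove degeneracy by "heating and cooling". Later proofs change the middle step. Calafiore (2010; 2026a, Corollary 4.6) pads the support set using random labels and analyzes the resulting modified decision rule. Campi & Garatti (2018) pass to a dual variational problem under nondegeneracy.

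Degeneracy cannot be ignored here. Episodes may repeat, and a bound on the size of determining subsamples does not by itself imply the classical tail (Calafiore, 2026b). That paper also reports an extension by Zhang and Yang to feasible sets with empty interior. We have not seen their proof and do not need that extension.

**Statistical tools.** Our counting identity comes from Campi & Garatti (2008; 2018); Calafiore (2026a, Theorem 4.1) gives a general form. Perturbing and passing to the limit is the idea of heating and cooling. We implement it by shifting right-hand sides, as in linear programming (Charnes, 1952), and adding a quadratic penalty (Tikhonov & Arsenin, 1977). The lower bound follows the rare-point method of Ehrenfeucht et al. (1989). Theorem 2 uses KM's covering of the root loss and a tail bound of the type in Okamoto (1959), and we claim no novelty for its proof.

**Contributions.** (i) A single beta multiplier replaces the ball solutions, padded rules and variational problems of the proofs above. We have not found this step in earlier work. (ii) Counting active constraints lets one perturbation supply the dimension bound, remove degeneracy and handle the lexicographic tie-break. (iii) A family on coordinate axes gives the minimax risk in closed form, with state dimension $n\ge d$ in place of $n\ge 2d+1$.

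## 3 LEARNING FRAMEWORK

**Data and objective.** The plant is $\dot x=f_\star(x)+g(x)u$, with $x\in\mathbb R^n$ and $u\in\mathbb R^{m_u}$. Only $g$ is known. An expert $u_E$, started from a law $D$, produces i.i.d. episodes $E_1,\dots,E_N$. An episode is a finite list of exact records $(x_j,u_j,\dot x_j)$.

A pair $h=(V,F)\in\mathcal V\times\mathcal F$ determines a feedback $\pi_h$, defined below, whose flow on the true plant is $\phi^h_t$. For fixed $\lambda,T>0$, put
$$R_h=\nabla V^\top(f_\star+g\pi_h)+\lambda V,\qquad 
\mathrm{err}_{D,T}(h)=\mathbb P_{\xi\sim D}\{\exists t\in[0,T]:R_h(\phi^h_t(\xi))>0\}.$$

**Assumption 1 (Dynamics).** The law $D$ is supported in the open ball $\Omega=B_R$. On $\Omega$, the map $g$ is bounded and Lipschitz, and both $f_\star$ and $F_E=f_\star+gu_E$ are Lipschitz and zero at $0$. There are constants $U_j,C_j>0$ with $|u_{E,j}(x)|\le\min\{U_j,C_j\|x\|\}$.

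**Assumption 2 (Learned classes).** The classes do not depend on the data, and the following bounds are uniform over them. Certificates have Lipschitz Hessians and satisfy $\alpha\|x\|^2\le V(x)\le\bar\alpha\|x\|^2$ with $\alpha>0$. Predictors vanish at $0$ and have bounded Lipschitz derivatives.

**Feedback synthesis.** Fix $m,\rho>0$. At a state with $r=\|x\|>0$, define the affine function
$$\Lambda(v)=\frac{\nabla V(x)^\top(F(x)+r\,g(x)v)+\lambda V(x)}{r^2}+m .$$
Set $\pi_h(0)=0$ and $\pi_h(x)=rv$, where $v$ solves
$$\min_v\ \tfrac12\|v\|^2+\tfrac\rho2[\Lambda(v)]_+^2\quad\text{subject to}\quad |v_j|\le\min\{U_j/r,C_j\}.\tag{1}$$
This is KM's soft control-Lyapunov quadratic program, with $v=u/r$ and the slack eliminated. Appendix A checks that its flow is well defined.

**Assumption 3 (Deployment).** With $C=\|(C_1,\dots,C_{m_u})\|$, we have $C/\sqrt\rho<m$. Trajectories from $\operatorname{supp}D$ stay in $\Omega$ up to time $T$, under the expert and under every pair considered for deployment.

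**Directional warnings.** For $x\ne0$ let
$$q_E=\frac{\nabla V^\top F_E+\lambda V}{\|x\|^2},\qquad d_h=\frac{\nabla V^\top(f_\star-F)}{\|x\|^2},\qquad b_V=[q_E+m]_+ .$$
The warning is $s_h=b_V+[d_h]_+$, with $s_h(0)=0$. Its threshold is $\theta=m-C^2/(4\rho m)\in(0,m)$.

**A bounded loss.** Fix $0\le a<b<\theta$ and set
$$\psi_{\rm lo}(s)=\min\Big\{1,\frac{[s-a]_+}{b-a}\Big\}^2,\qquad \psi_{\rm hi}(s)=\min\Big\{1,\frac{[s-b]_+}{\theta-b}\Big\}^2 .$$
Note that $\psi_{\rm hi}\le\psi_{\rm lo}$. The episode loss is $H_h(E)=\max_j\psi_{\rm lo}(s_h(x_j))$, where an empty maximum is zero. Its mean is $L_h$ and its sample mean is $\widehat H_h$.

**Encounter coverage.** Let $S_h(\xi)=\sup_{0\le t\le T}\psi_{\rm hi}(s_h(\phi_t^h(\xi)))$.

**Assumption 4 (Coverage).** A given $\nu_{\rm enc}\in(0,1]$ satisfies $\mathbb E_D S_h\le L_h/\nu_{\rm enc}$ on a class of *eligible* pairs declared in advance.

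The last assumption is not needed for soundness. We verify it for the family in Theorem 4.

**Assumption 5 (Expert witness).** For some certificate in $\mathcal V$, almost every episode has $q_E\le-m$ at all its nonzero recorded states.

## 4 GENERALIZATION GUARANTEES

Fix $\delta\in(0,1)$. The first theorem turns a bound on logged loss into a bound on deployment risk.

**Theorem 1 (Deployment guarantee).** *Under Assumptions 1–4, $\mathrm{err}_{D,T}(h)\le\min\{1,L_h/\nu_{\rm enc}\}$ for each eligible $h$. Suppose that, on an event of probability at least $1-\delta$, all selectable outputs satisfy $L_h\le U_h$. On that event, any eligible output $\widehat h$ satisfies*
$$\mathrm{err}_{D,T}(\widehat h)\le Q_N:=\min\{1,U_{\widehat h}/\nu_{\rm enc}\},$$
*and $\widehat V(\phi_t^{\widehat h}(\xi))\le e^{-\lambda t}\widehat V(\xi)$ on $[0,T]$ for a set of starts of $D$-measure at least $1-Q_N$.*

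Appendix B derives this from one first-order optimality condition. The reports $Q_N$ below are those of Theorem 1, under its hypotheses.

**Parametric classes.** Let the class be indexed by $\vartheta\in\mathbb R^q$ with $\|\vartheta\|\le R_H$. Suppose that $\vartheta\mapsto\sqrt{H_{h_\vartheta}(E)}$ is $A_H$-Lipschitz for every $E$. Write
$$\Delta=q\log(1+2A_HR_H\sqrt N)+\log(1/\delta),\qquad \Gamma_N=(8+4\Delta)/N .$$

**Theorem 2 (Parametric learning).** *With probability at least $1-\delta$, every $h$ in the class satisfies*
$$L_h\le U_h:=\min\Big\{1,\big(\widehat H_h^{1/2}+\Gamma_N^{1/2}\big)^2\Big\}.$$
*Suppose also that $\widehat H_{\widehat h}\le\inf_h\widehat H_h+\tau$ and that a fixed member of the class has mean loss $\ell$. For $\beta\in(0,1)$, put $\ell_\tau=\ell+\tau$ and $\mathcal C_N=1+\Delta+\log(1/\beta)$. With probability at least $1-\delta-\beta$,*
$$\mathrm{err}_{D,T}(\widehat h)\le Q_N\le\min\Big\{1,\frac{\ell_\tau+8\sqrt{\ell_\tau\mathcal C_N/N}+16\,\mathcal C_N/N}{\nu_{\rm enc}}\Big\}.$$

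The proof is in Appendix D.

**A convex specialization.** Let $\mathcal V=\{V_1,\dots,V_K\}$ and let $F_W$ be affine in $W\in\mathbb R^p$. Then $G_k(W;E)=\max_j s_{(V_k,F_W)}(x_j)$ is a maximum of finitely many affine functions of $W$. Let $(W_k,\sigma_k)$ solve
$$\operatorname*{lexmin}_{\|W\|\le R_F,\ \sigma\ge0}\ (\sigma,\|W\|^2)\quad\text{subject to}\quad G_k(W;E_i)\le a+\sigma\quad(1\le i\le N).\tag{2}$$
Define
$$\mathcal B(\varepsilon)=\sum_{j=0}^p\binom Nj\varepsilon^j(1-\varepsilon)^{N-j}.$$
For $N>p$, let $q_N\in(0,1)$ solve $\mathcal B(q_N)=\delta/K$. For $N\le p$, let $q_N=1$.

**Theorem 3 (Scenario learning).** *Put $c_k=\min\{1,\sigma_k/(b-a)\}^2$. With probability at least $1-\delta$,*
$$L_{(V_k,F_{W_k})}\le U_k:=c_k+(1-c_k)q_N\qquad\text{for all }k\le K.$$
*The bound therefore holds for any data-dependent choice of $k$, including a minimizer of $U_k$. If the chosen slack is zero, then*
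$$Q_N=\min\{1,q_N/\nu_{\rm enc}\}\le\frac{2\,(p+\log(K/\delta))}{\nu_{\rm enc}N}.$$

Appendix C gives the proof. A perturbed version of (2) has at most $p+1$ active constraints. If it always had exactly $p+1$, a count would show that the probability $Y$ of satisfying a fresh constraint has the moments of a beta law. When it has fewer, the missing factors in the count are themselves the moments of a variable $Z\in[0,1]$. So $YZ$ has the beta law, and $Y\ge YZ$.

**Sharp sample and coverage dependence.** In the next theorem, a learner is any randomized rule that maps the batch to a pair in the declared classes. The pair is deployed through (1).

**Theorem 4 (Minimax rate).** *Let $T>0$, $n\ge d\ge1$ and $\nu_0\in(0,1]$. There is a family $\mathfrak P$ of problems in $\mathbb R^n$, independent of $N$, with these properties:*

- *All members share $g$, the design (1), one certificate, and a $d$-parameter linear predictor class containing the true drift.*
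- *Each episode consists of one record, taken at time $T$, from an exponentially stable expert.*
- *Assumptions 1–5 hold, with $\nu_{\rm enc}=\nu_0$ and every pair eligible.*

*Whenever $N+1\ge d/\nu_0$,*
$$\inf_{\mathcal A}\sup_{P\in\mathfrak P}\mathbb E\,\mathrm{err}_{D,T}\big(\mathcal A(E_1,\dots,E_N)\big)=\frac14\Big(\frac N{N+1}\Big)^N\frac d{\nu_0(N+1)},\tag{3}$$
*and every drift estimator satisfies $\sup_{P\in\mathfrak P}\mathbb E\sup_{x\in\Omega}\|\widehat f(x)-f_\star(x)\|\ge1/e$.*

Since $1/e\le(N/(N+1))^N\le1$, this gives KM's two-sided bound with constants $1/(4e)$ and $1/4$. Their range $n\ge2d+1$, $\nu_0\le1/2$ is included. Appendix E constructs the family.

## 5 DISCUSSION

The scenario proof rests on two properties of the perturbed program: few constraints are active, and inactive constraints can be deleted. The shortfall between the active count and $p+1$ is absorbed by a scalar random variable, so no fully supported problem has to be built. The perturbation and the multiplier appear only in the analysis. The learner and its report are unchanged.

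The scope is that of KM's four theorems. Coverage is assumed in the upper bounds, and optimality refers to the stated classes, logging rule and feedback map. We do not revisit their separate results on kernel classes, numerical error or practical stability.

## A REGULARITY OF THE FEEDBACK

In (1), substitute $v_j=w_j\min\{U_j/r,C_j\}$, so that $w$ ranges over a fixed cube. The objective $\Phi(x,w)$ is strongly convex in $w$, with modulus $\mu=\min_j\min\{U_j/R,C_j\}^2$. Its minimizer is therefore unique.

Let $w,w'$ be the minimizers at $x,x'$. Adding their first-order conditions gives
$$\mu\|w-w'\|\le\|\nabla_w\Phi(x,w')-\nabla_w\Phi(x',w')\|.$$
The gradient is locally Lipschitz in $x\neq0$, uniformly over the cube, so $\pi_h$ is locally Lipschitz away from $0$. Since $\|\pi_h(x)\|\le C\|x\|$, the closed-loop field is $O(\|x\|)$. By Grönwall's inequality, solutions neither reach nor leave $0$ in finite time. The flow is thus unique and continuous while it remains in $\Omega$.

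## B DETECTION AND DEPLOYMENT

**Lemma 1 (Detection).** *If $R_h(x)>0$, then $s_h(x)>\theta$.*

*Proof.* Since $R_h(0)=0$, we have $r=\|x\|>0$. Let $v$ solve (1). The point $v_E=u_E(x)/r$ is feasible, and
$$\Lambda(v)=R_h/r^2+m-d_h,\qquad \Lambda(v_E)=q_E+m-d_h .$$
The derivative of the objective at $v$ in the direction $v_E-v$ is nonnegative. Hence
$$\rho\,[\Lambda(v)]_+\,(R_h/r^2-q_E)\le v^\top(v_E-v)\le\|v_E\|^2/4\le C^2/4 .$$
Suppose $s_h\le\theta$. As $\theta<m$, we have $\Lambda(v)>m-[d_h]_+>0$ and $R_h/r^2-q_E>m-b_V>0$. Therefore
$$\frac{C^2}{4\rho}>(m-[d_h]_+)(m-b_V)\ge m(m-s_h)\ge m(m-\theta)=\frac{C^2}{4\rho},$$
a contradiction. ∎

*Proof of Theorem 1.* By Lemma 1, $S_h(\xi)=1$ whenever the trajectory from $\xi$ has a violation. Thus $\mathrm{err}_{D,T}(h)\le\mathbb E_DS_h\le L_h/\nu_{\rm enc}$. On the stated event, apply this to $\widehat h$ and use $L_{\widehat h}\le U_{\widehat h}$. Along a trajectory without a violation, $\frac{d}{dt}(e^{\lambda t}\widehat V)=e^{\lambda t}R_{\widehat h}\le0$, which gives the decay. ∎

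## C THE SCENARIO BOUND

Fix one certificate and write $G$ for its function $G_k$. For $z=(W,\sigma)$, let
$$\mathrm{viol}(z)=\mathbb P_E\{G(W;E)>a+\sigma\}.$$
Let $z^*=(W^*,\sigma^*)$ solve (2). It exists by compactness and is unique by strict convexity of $\|W\|^2$.

**Lemma 2 (Binomial tail).** *If $N>p$ and $\varepsilon\in(0,1)$, then $\mathbb P\{\mathrm{viol}(z^*)>\varepsilon\}\le\mathcal B(\varepsilon)$.*

*Proof.* **Step 1: perturb.** Extend the batch to i.i.d. episodes $E_0,E_1,\dots$. Let $\omega_0,\omega_1,\dots$ be i.i.d. uniform on $[0,1]$, independent of the episodes. Fix $\eta>0$ and put
$$\gamma_i(z)=G(W;E_i)-a-\sigma+\eta^2\omega_i .$$
For a finite set $I$ of positive indices, let $z_I$ minimize $\sigma+\eta\|W\|^2$ subject to $\|W\|\le R_F$, $\sigma\ge0$ and $\gamma_i\le0$ for $i\in I$. Eliminating $\sigma$ leaves a continuous, strictly convex function on a compact ball. So $z_I$ exists, is unique, and is measurable in the data. Let $A_I=\{i\in I:\gamma_i(z_I)=0\}$ be its active set.

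Almost surely $|A_I|\le p+1$. To see this, fix the episodes and any $p+2$ indices. If their constraints all vanish at one point, then their vector $(\omega_i)$ lies in the range of
$$z\mapsto\big(\eta^{-2}(a+\sigma-G(W;E_i))\big)_i .$$
This map from $\mathbb R^{p+1}$ to $\mathbb R^{p+2}$ has finitely many affine pieces. Its range lies in finitely many hyperplanes and so has probability zero.

**Step 2: count.** For $A\subseteq I$,
$$A_I=A\iff A_A=A\ \text{ and }\ \gamma_i(z_A)<0\text{ for all }i\in I\setminus A.\tag{4}$$
It suffices to check that each side implies $z_I=z_A$. The right side makes $z_A$ feasible for $I$, hence optimal for $I$. The left side makes $z_I$ a local minimizer for $A$, hence a global one by convexity.

Write $[k]=\{1,\dots,k\}$, and set
$$y(z)=\mathbb P\{\gamma_0(z)<0\},\qquad Y=y(z_{[N]}),\qquad \kappa=|A_{[N]}|.$$
Fix an integer $M\ge0$. For $0\le k\le p+1$, define (with $0^0=1$)
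$$\mu_k=\mathbb E\big[\mathbf 1\{A_{[k]}=[k]\}\;y(z_{[k]})^{N+M-k}\big].$$
Given the constraints in $A$, the others hold strictly at $z_A$ independently, each with probability $y(z_A)$. Summing (4) over the sets $A$ of size $k$, for $I=[N]$ and for $I=[N+M]$, gives
$$\mathbb E\big[Y^M\mathbf 1\{\kappa=k\}\big]=\binom Nk\mu_k,\qquad \mathbb P\{|A_{[N+M]}|=k\}=\binom{N+M}k\mu_k .\tag{5}$$

**Step 3: multiply.** Independently of everything above, take $Z_k\sim\mathrm{Beta}(N-p,\,p+1-k)$ for $0\le k\le p$, and let $Z_{p+1}=1$. The beta moment formula gives
$$\mathbb EZ_k^M=\prod_{j=k}^p\frac{N-j}{N+M-j},\qquad\text{so}\qquad\binom Nk\mathbb EZ_k^M=\binom{N+M}k\mathbb EZ_0^M .$$
By (5) and Step 1,
$$\mathbb E(YZ_\kappa)^M=\sum_{k=0}^{p+1}\binom Nk\mu_k\,\mathbb EZ_k^M=\mathbb EZ_0^M\sum_{k=0}^{p+1}\binom{N+M}k\mu_k=\mathbb EZ_0^M .$$
Moments determine a law on $[0,1]$, by the Weierstrass approximation theorem. So $YZ_\kappa$ has the law of $Z_0$, which is that of the $(p+1)$-st largest of $N$ independent uniform variables. Since $1-\mathrm{viol}(z_{[N]})\ge Y\ge YZ_\kappa$,
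$$\mathbb P\{\mathrm{viol}(z_{[N]})>\varepsilon\}\le\mathbb P\{Z_0<1-\varepsilon\}=\mathcal B(\varepsilon).\tag{6}$$

**Step 4: let $\eta\to0$.** Write $z_{[N]}=z_\eta=(W_\eta,\sigma_\eta)$. This point is feasible for (2), so $\sigma_\eta\ge\sigma^*$. The point $(W^*,\sigma^*+\eta^2)$ is feasible for the perturbed program, so
$$\sigma_\eta+\eta\|W_\eta\|^2\le\sigma^*+\eta^2+\eta\|W^*\|^2 .$$
Hence $\sigma_\eta\to\sigma^*$ and $\|W_\eta\|^2\le\|W^*\|^2+\eta$. Every limit point of the bounded family $z_\eta$ therefore solves (2), and so $z_\eta\to z^*$.

An episode violated at $z^*$ is violated at all nearby points. Fatou's lemma along $\eta=1,\frac12,\frac13,\dots$ gives $\mathrm{viol}(z^*)\le\liminf\mathrm{viol}(z_\eta)$. A second application, together with (6), gives
$$\mathbb P\{\mathrm{viol}(z^*)>\varepsilon\}\le\liminf\mathbb P\{\mathrm{viol}(z_\eta)>\varepsilon\}\le\mathcal B(\varepsilon).\qquad∎$$

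*Proof of Theorem 3.* All claims are immediate if $N\le p$, so let $N>p$. By Lemma 2 and a union bound, with probability at least $1-\delta$ all $K$ fits have violation probability at most $q_N$. The ramp $\psi_{\rm lo}$ is nondecreasing and $c_k=\psi_{\rm lo}(a+\sigma_k)$, so
$$H_{(V_k,F_{W_k})}(E)=\psi_{\rm lo}(G_k(W_k;E))\le c_k+(1-c_k)\mathbf 1\{G_k(W_k;E)>a+\sigma_k\}.$$
Averaging over $E$ gives the bound $U_k$. For the rate, let $X\sim\mathrm{Bin}(N,q_N)$. Then
$$\delta/K=\mathbb P\{X\le p\}\le2^p\,\mathbb E2^{-X}=2^p(1-q_N/2)^N\le e^{p-Nq_N/2}.$$
Thus $q_N\le2(p+\log(K/\delta))/N$. ∎

## D THE PARAMETRIC BOUND

*Proof of Theorem 2.* First fix $h$ with $L=L_h>0$. Since $H_h\in[0,1]$, convexity gives $\mathbb Ee^{sH_h}\le\exp((e^s-1)L)$ for all real $s$. Apply Markov's inequality with $e^s=y/L$. It bounds $\mathbb P\{\widehat H_h\le y\}$ for $0<y<L$, and $\mathbb P\{\widehat H_h\ge y\}$ for $y>L$, by
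$$\exp\big(-N[L-y-y\log(L/y)]\big)\le\exp\big(-N(\sqrt L-\sqrt y)^2\big).$$
Here we used $\log t\le2(\sqrt t-1)$. Consequently, for $u>0$ and either sign,
$$\mathbb P\big\{\pm(\widehat H_h^{1/2}-L_h^{1/2})>u\big\}\le e^{-Nu^2}.\tag{7}$$
The remaining cases, $L_h=0$ and the lower tail with $u\ge L_h^{1/2}$, have probability zero.

Choose a maximal $1/(A_H\sqrt N)$-separated set of parameters (one point if $A_H=0$). By volume comparison it has at most $(1+2A_HR_H\sqrt N)^q$ points. Both $L_h^{1/2}$ and $\widehat H_h^{1/2}$ are $L^2$ norms of $\sqrt{H_h}$, so each changes by at most $N^{-1/2}$ on passing to the nearest point. By (7) and a union bound, with probability at least $1-\delta$,
$$L_h^{1/2}\le\widehat H_h^{1/2}+(2+\sqrt\Delta)/\sqrt N\le\widehat H_h^{1/2}+\Gamma_N^{1/2}\qquad\text{for all }h.$$

Next apply (7) to the comparator with $u=\sqrt{\log(1/\beta)/N}$. With probability at least $1-\beta$,
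$$\widehat H_{\widehat h}\le(\sqrt\ell+u)^2+\tau\le(\sqrt{\ell_\tau}+u)^2.$$
Since $u^2\le\mathcal C_N/N$, $\Gamma_N\le8\mathcal C_N/N$ and $1+\sqrt8<4$, we obtain $U_{\widehat h}\le(\sqrt{\ell_\tau}+4\sqrt{\mathcal C_N/N})^2$. Expand the square and apply Theorem 1. ∎

## E THE MINIMAX FAMILY

*Proof of Theorem 4.* **Construction.** Fix a smooth even function $\chi:\mathbb R\to[0,1]$ that vanishes on $[-e^{-T},e^{-T}]$ and equals $1$ outside $(-1,1)$. With $\mathbf e_j$ the coordinate vectors, let
$$g=I_n,\qquad V(x)=\tfrac12\|x\|^2,\qquad F_W(x)=\sum_{j=1}^dW_j\,|x_j|\,\chi(x_j)\,\mathbf e_j\quad(\|W\|\le\sqrt d).$$
Take $\lambda=1$, $m=\frac12$, $R=2e^{4T}$, $C_j=2$, $U_j=2R$, $\rho=64n$, and any $0\le a<b<\theta$.

A member of $\mathfrak P$ is indexed by signs $\zeta\in\{\pm1\}^d$ and a weight $w\in(0,1/d]$. Its drift is $f_\star=F_\zeta$ and its expert is $u_E(x)=-x-F_\zeta(x)$, so $F_E(x)=-x$. For each $j\le d$ and $s=\pm1$, the law $D$ puts

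- mass $(1-\nu_0)w/2$ on the *near start* $s\mathbf e_j$;
- mass $\nu_0w/2$ on the *far start* $se^T\mathbf e_j$.

The remaining mass $1-dw$ is at the origin.

A far start is recorded at $s\mathbf e_j$, where the action reveals $\zeta_j$ and no other sign. Every other start is recorded where $\chi$ vanishes, and its record $(x,-x,-x)$ does not depend on $\zeta$. Call axis $j$ *unseen* if the batch has no far start on it. This has probability $(1-\nu_0w)^N$.

**Assumptions.** Each $F_W$ is smooth and vanishes near $0$. Moreover $|u_{E,j}(x)|\le2|x_j|$, $C/\sqrt\rho=\frac14<m$, and $q_E\equiv-\frac12=-m$. This gives Assumptions 1, 2 and 5 and the design inequality.

On axis $j$, the function $\Lambda$ depends only on $v_j$, so the other inputs in (1) are zero. The closed-loop field is then tangent to the axis and has norm at most $3\|x\|$. A trajectory from a nonzero start stays on its half-axis, with norm at most $e^{4T}<R$ up to time $T$. Expert trajectories contract, so Assumption 3 holds.

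For $h=(V,F_W)$ and $r>0$,
$$s_h(sr\mathbf e_j)=[s(\zeta_j-W_j)]_+\,\chi(r).\tag{8}$$
On each half-axis the warning is thus largest at the recorded point $s\mathbf e_j$. Hence
$$\mathbb E_DS_h\le\frac w2\sum_{j,s}\psi_{\rm lo}(s_h(s\mathbf e_j))=\frac{L_h}{\nu_0},$$
which is Assumption 4.

**Lower bound.** Suppose $\zeta_jW_j\le0$, and consider either start $x=\zeta_jr\mathbf e_j$ with $r\in\{1,e^T\}$. There $\Lambda(v)=\zeta_jW_j+\zeta_jv_j+1$. The feasible input $v=-\zeta_j\mathbf e_j$ has cost $\frac12$ in (1), so the optimizer has $\|v\|\le1$. It follows that
$$R_h(x)/r^2=1+\zeta_jv_j+\tfrac12>0 .$$
Both starts, of total mass $w/2$, therefore violate decrease at time zero.

Now draw $\zeta$ uniformly, and condition on the batch and the learner's randomness. On an unseen axis $\zeta_j$ is still a fair sign, so $\zeta_jW_j\le0$ with probability at least $\frac12$. Averaged over $\zeta$, every learner has expected risk at least
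$$\mathcal R(w)=\frac{dw}4(1-\nu_0w)^N .$$

**Upper bound.** Let the learner copy each revealed sign and guess each unseen sign by a fair coin. By (8), the warning vanishes on all half-axes except one for each wrong guess. By Lemma 1, the expected risk is at most $\mathcal R(w)$ for every $\zeta$. This learner does not use $w$, so the minimax risk equals $\max_w\mathcal R(w)$. The maximum is attained at $w=1/(\nu_0(N+1))\le1/d$, which gives (3).

**Drift estimation.** At this same $w$, axis $1$ is unseen with probability $(N/(N+1))^N\ge1/e$. On that event, under uniform $\zeta$, the value $f_\star(\mathbf e_1)=\zeta_1\mathbf e_1$ is conditionally uniform on two points at distance $2$. Any estimate of it has conditional mean error at least $1$. The worst-case expected uniform error is therefore at least $1/e$. ∎
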